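# Single-Exponential Search for Invariant Predictions from Well-Conditioned Multi-environment Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators that recover the causal parents of a response under arbitrary interventions search over predictor subsets. With $p$ covariates and at most $s$ parents, the known bounds on their cost grow like $p^s$. We show that neither the dimension nor the sample size has to appear in the base of the exponential. We consider linear models with invariant coefficients and noise variance, sub-Gaussian data, and covariance eigenvalues in $[1/\kappa,\kappa]$. An identification constant $\gamma$ bounds the endogeneity of each predictor set by its invariance score. Given $(s,\kappa,\gamma)$ and $n$ observations from each of a bounded number of environments, a deterministic algorithm attains squared error $(\kappa\gamma)^{O(1)}s\log p/n$ once $n\ge(\kappa\gamma)^{O(1)}s\log p$. Its running time is $(\kappa\gamma)^{O(s)}\,p\,\mathrm{poly}(n)$, times a logarithm of the scale of the response. It needs no model for the interventions and no lower bound on the signal strength. Under the gap exponential time hypothesis, time $\gamma^{\Omega(s)}$ is necessary for every large fixed $\gamma$, even with two Gaussian environments and $\kappa=2$.

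## 1. Introduction

A covariate can predict a response without causing it. Data from several environments help to tell these situations apart. If the interventions leave the mechanism of the response alone, the regression on the causal parent set $S^\star$ is the same in every environment, while a regression that uses effects of the response usually is not. Invariant causal prediction (ICP; Peters et al., 2016) tests this property for each predictor subset.

Two later methods estimate the causal coefficients without modelling the interventions. The EILLS estimator of Fan et al. (2024) penalizes the pooled risk for variation of the least-squares coefficients across environments. Zhang, Mazumder and Taeb (2026) also penalize variation of the residual risk. Their least-squares coefficient and risk (LSCR) principle gives a weaker identification condition, under which they prove a squared error of order $s\log p/n$.

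Both guarantees concern a global optimum over subsets. Zhang et al. compute it by mixed-integer programming. This works well in their experiments, but it has no running-time bound better than enumeration, and they ask for algorithms that make more use of the structure of the invariance score.

Gu et al. (2025) prove that finding an invariant set is NP-hard, also when the causal coefficients are identifiable. The efficient methods with guarantees assume more structure. Causal Dantzig (Rothenhäusler et al., 2019) and NegDRO (Wang et al., 2024) require additive interventions in a linear system. The invariance-guided regularization (IGR) of Gu et al. examines all subsets of size $k$, and for small $k$ it needs an additional identification condition.

### 1.1. Gaps and our contributions

NP-hardness does not say which feature of the problem makes it hard. This leaves two questions.

- **(Q1)** Under the assumptions that suffice statistically, can the rate $s\log p/n$ be attained without a search of size $p^{\Omega(s)}$?
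- **(Q2)** If so, how large must the search be?

We answer both under the regularity and identification conditions of Zhang et al., with constants $\kappa$ and $\gamma$ defined in Section 2. Theorem 4 attains their rate, up to a factor polynomial in $\kappa\gamma$, with a search of size $(\kappa\gamma)^{O(s)}$ and a running time linear in $p$. Theorem 5 shows that time $\gamma^{\Omega(s)}$ is necessary under the gap exponential time hypothesis (Gap-ETH). For fixed $\kappa$ and large fixed $\gamma$, polynomial time is therefore achievable when $s=O(\log p)$, and under Gap-ETH it is not when $s/\log p\to\infty$. To our knowledge, polynomial time in this generality was known only for bounded $s$.

| Method | Extra structure | Size of the search |
|---|---|---|
| ICP, EILLS, LSCR program | none | up to $p^{s}$ |
| IGR | identification from sets of size $k$ | $p^{O(k)}$ |
| Causal Dantzig, NegDRO | additive interventions | polynomial |
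| Theorem 4 | none | $(\kappa\gamma)^{O(s)}\mathrm{poly}(n)$ |

*Table 1. Computational guarantees with at most $s$ parents. Extra structure means conditions beyond regularity and identification.*

The main difficulty is high accuracy. Constant accuracy can be reached by branching on the covariates most correlated with the current residual. At squared error $\Delta$, however, a missing parent may have residual correlation of order $\sqrt{\Delta/s}$, and endogenous covariates can supply $s/\Delta$ correlations of that size. At the statistical rate, such branching costs $n^{O(s)}$.

We avoid this cost with three ideas.

1. The missing part of the coefficient vector splits into nearly non-interacting *pieces*. All of them lie in a short list that can be computed from the data.
2. Each piece can be checked for invariance separately. The best disjoint family of pieces can then be found by color coding.
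3. A union of checked pieces need not be invariant, but a random subfamily nearly is. Applying the identification condition to that subfamily shows that the whole union is nearly exogenous.

Section 2 gives the setup and Section 3 the algorithm. Sections 4 and 5 state the upper and lower bounds, and Section 6 discusses limitations. The proofs are in the appendices.

### 1.2. Other related literature

**Computation in invariant learning.** Zhou et al. (2026) give a conditional computational–statistical gap for invariant subspaces. Feng et al. (2026) study estimation and optimization for sparse invariant generalized linear models. Jia et al. (2026) prove support recovery for the global optimum of a nonparametric criterion and use a continuous surrogate for computation.

**Sources of the techniques.** Branching on the largest residual correlations appears in multipath matching pursuit (Kwon et al., 2014). Our initialization is a multi-environment version of it, analysed in the manner of Das and Kempe (2011), and we do not count it as a contribution. The decomposition into pieces draws on region growing (Leighton and Rao, 1999) and on the encoding argument of Kleitman and Winston (1982). Color coding is due to Alon et al. (1995). The fact that random restriction shrinks off-diagonal interactions goes back to Bourgain and Tzafriri (1987). Our lower bound encodes constraints in a perturbed covariance matrix, as Gu et al. (2025) do. It also uses a robust form of the isolation arguments of Valiant and Vazirani (1986) and Calabro et al. (2008).

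### 1.3. Notation

There are $m$ environments $e\in\mathcal E$, with positive weights $\omega^e$ summing to one. An *array* is a family $y=(y^e)_{e\in\mathcal E}$ of vectors in $\mathbb R^p$. A single vector is viewed as a constant array. We write
$$|y_j|^2=\sum_e\omega^e(y^e_j)^2,\qquad \langle y,y'\rangle=\sum_e\omega^e\,y^{e\top}y'^e,\qquad \|y\|^2=\sum_j|y_j|^2 .$$
The array $y_S$ keeps the coordinates in $S$ and sets the others to zero, and $\|y\|_{(K)}=\max_{|T|\le K}\|y_T\|$. "The $k$ largest coordinates" means all coordinates if $k\ge p$.

The letter $C$ denotes absolute constants, and $M=\kappa\gamma\ge2$. We write $a\lesssim b$ for $a\le M^Cb$, and $O_M(b)$ for a term whose absolute value is $\lesssim b$. These exponents never depend on the tuning parameters $\tau$ and $\eta$ introduced below.

## 2. Setup: invariant predictions from heterogeneous data

### 2.1. Linear model

In each environment,
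$$Y^e=\beta^{\star\top}X^e+\varepsilon^e,\qquad \mathbb E[X^e_{S^\star}\varepsilon^e]=0,\qquad \mathbb E[(\varepsilon^e)^2]=\sigma^2, \tag{1}$$
where $S^\star=\mathrm{supp}(\beta^\star)$ has at most $s$ elements, $s\ge1$ and $p\ge2$. We observe $n^e$ independent copies of $(X^e,Y^e)$. Put $n=\min_e n^e$ and $n^\star=\sum_en^e$.

Let $\Sigma^e=\mathbb E[X^eX^{e\top}]$, $h^e=\mathbb E[X^e\varepsilon^e]$ and $\bar h=\sum_e\omega^eh^e$. The vector $\bar h$ measures endogeneity. It is the source of the bias of pooled regression.

### 2.2. Invariance score and assumptions

Let $\beta^{e,S}$ and $\nu^{e,S}$ be the coefficient vector and the risk of the population regression of $Y^e$ on $X^e_S$. The LSCR score is
$$\mathsf I(S)=\min_{b\in\mathbb R^p}\sum_e\omega^e\|\beta^{e,S}-b\|^2+\min_{x\in\mathbb R}\sum_e\omega^e(\nu^{e,S}-x)^2 .$$
Hats denote sample versions.

**Assumption 1 (Regularity).** For some $\kappa\ge2$ and every $e$, we have $\kappa^{-1}I\preceq\Sigma^e\preceq\kappa I$. Moreover, $\mathbb E\exp(v^\top X^e)\le\exp(\kappa\|v\|^2/2)$ and $\mathbb E\exp(\lambda\varepsilon^e)\le\exp(\kappa\lambda^2/2)$ for all $v$ and $\lambda$.

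**Assumption 2 (Identification).** For some $\gamma\ge1$, we have $\|\bar h_S\|^2\le\gamma\,\mathsf I(S)$ whenever $|S|\le s$.

**Remark 1.** These conditions follow from Assumptions 1 and 2 of Zhang et al. (2026). With equal weights, our score is theirs (for $\rho=1$) times a factor in $[1/4,1/2)$. One may then take $\gamma=\max\{1,4\kappa_L\gamma^\star\}$, with $\kappa_L$ and $\gamma^\star$ as in their Lemma 1. Their guarantee also needs an upper bound on $\gamma^\star$, which sets the penalty level.

## 3. Invariant learning via piecewise search

Let $\widehat{\mathcal R}(\beta)$ be the $\omega$-weighted mean squared error, and let $\widehat\beta^S$ minimize it over vectors supported in $S$. Define the array of residual correlations $g(\beta)$ and the operator $A$ by
$$g(\beta)^e=\widehat{\mathbb E}[X^e(Y^e-X^{e\top}\beta)],\qquad (Ay)^e=\widehat\Sigma^ey^e,\qquad \|y\|_A^2=\langle y,Ay\rangle .$$
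Both $\widehat{\mathcal R}$ and $g$ extend to arrays, environment by environment. Write $\widehat\beta^{\cdot,S}=(\widehat\beta^{e,S})_e$ and $\widehat\nu(S)=\widehat{\mathcal R}(\widehat\beta^{\cdot,S})$. For a failure probability $\alpha$ and a large absolute constant $C_0$, set
$$r^2=\kappa^{C_0}\,\frac{s\log p+\log(m/\alpha)}{n},\qquad K=s\lceil r^{-2}\rceil .$$

### 3.1. A coarse search

Fix an accuracy $\tau$ and let $D=\lceil\tau^{-2}\rceil$. Given an $s$-sparse vector $\beta$, build a forest of depth $D$ whose roots are the subsets of $\mathrm{supp}(\beta)$. The *shortlist* of a node $S$ consists of the $Ds$ coordinates with the largest $|g(\widehat\beta^{\cdot,S})_j|$. The children of $S$ are the strict supersets of size at most $s$ obtained by adding shortlisted coordinates.

Start from $\beta=0$. Replace $\beta$ by the fit $\widehat\beta^S$ of least risk over the forest, and do this $\lceil\log_2(2+\widehat{\mathcal R}(0))\rceil$ times. Then make one more pass, using only the nodes with
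$$\widehat\nu(S)\le M^{C_1},\qquad \widehat{\mathsf I}(S)\le M^{C_2}\tau^2, \tag{2}$$
where $C_1$ and $C_2$ are suitable absolute constants.

### 3.2. Listing weakly interacting subvectors

Fix $\eta\in(0,1]$ and an integer $N\ge s$. Define
$$\mathcal Z=\{z\in\mathbb Z^p:|\mathrm{supp}(z)|\le s,\ \|z\|^2\le N\},\qquad w_0=\Big\lceil\frac{4Ns}{\eta^2K}\Big\rceil .$$
Write $z'\sqsubseteq z$ if $z'=z_T$ for some set $T$. In the next lemma, $f_j(z')$ should be read as the influence of a partial solution $z'$ on coordinate $j$.

**Lemma 1.** *Let $a\in\{0,N\}$ and $w(z)=a+\|z\|^2$. Let $f:\mathcal Z\to[0,\infty)^p$ be any map, and let $z^\circ\in\mathcal Z$ be a seed with $w(z^\circ)\ge w_0$. Using $(CN/\eta s)^{Cs}$ evaluations and sorts of $f$, one can compute a list of at most that many vectors with the following property.*

*Suppose that $z^\circ\sqsubseteq z\in\mathcal Z$, and that $\|f(z')\|_{(K)}^2\le\Lambda^2w(z')$ for all $z'\sqsubseteq z$. Then some listed $z'$ satisfies $z^\circ\sqsubseteq z'\sqsubseteq z$ and*
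$$\sum_j|z_j-z'_j|\,f_j(z')\le\Lambda\eta\,w(z'). \tag{3}$$

The proof is in Appendix B.1. It shows that locating the $i$th coordinate of $z'$ costs $O(\log(N/\eta i))$ bits. When $N$ is proportional to $s$ and $\eta$ is fixed, these costs sum to $O(s)$.

### 3.3. A refinement step

**Algorithm 1.** The input is an $s$-sparse vector $\beta$, an error level $\Delta$ and a tolerance $\eta$. Set $q=\eta\sqrt{\Delta/s}$ and $N=\lceil2\kappa s/\eta^2\rceil$.

1. **Bases.** Run through all $W_0\subseteq\mathrm{supp}(\beta)$ and all $z^0\in\mathcal Z$ supported in $W_0$. Associate with each $z\in\mathcal Z$ the pair
$$\beta^\circ=\beta_{W_0}+q(z^0+z),\qquad W=W_0\cup\mathrm{supp}(z),$$
and write $g^\circ=g(\beta^\circ)$. Apply Lemma 1 with $a=N$, seed $0$ and
$$q f_j(z)=|(A(\beta^\circ-\beta))_j|+|(Ag^\circ_W)_j| .$$
A listed pair is a *base* if $|W|\le s$, $\|\beta^\circ-\beta\|^2\le2\kappa\Delta$ and $\|g^\circ_W\|^2\le\sqrt\eta\,\Delta$.

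2. **Pieces.** For each base, define
$$c(v)=(g^\circ-Av)_{\mathrm{supp}(v)},\qquad \mathsf J(v)=\|c(v)\|^2+\|(Av)_W\|^2,\qquad y(v)_j=|v_j|\frac{c(v)_j}{|c(v)_j|},$$
with $0/0=0$. Let $V$ consist of the $K$ coordinates with the largest $|g^\circ_j|$. Apply Lemma 1 with $a=0$ and
$$qf_j(z)=|(Av)_j|+|(Ay(v))_j|+|(A(Av)_W)_j|,\qquad v=qz,$$
to every seed $z^\circ\in\mathcal Z$ supported in $V$ with $|\mathrm{supp}(z^\circ)|\le w_0\le\|z^\circ\|^2$. A *piece* is a nonzero vector $v=qz_T$, for a listed $z$ and any $T$, that vanishes on $W$ and satisfies $\mathsf J(v)\le\sqrt\eta\,\|v\|^2$.

3. **Packing.** A *packing* is a possibly empty family of disjointly supported pieces whose sum $v$ satisfies $|\mathrm{supp}(v)|\le s-|W|$ and $\|v\|^2\le q^2N$. For each base, find a packing that maximizes $\|v\|^2$, and record the set $S=W\cup\mathrm{supp}(v)$.

4. **Selection.** Return the fit $\beta^+=\widehat\beta^S$ of least risk among the recorded sets.

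Here and in the coarse search, $\beta$ is left unchanged if there is no candidate.

## 4. Finite-sample and running-time guarantees

Let $\mathcal T$ be the event that the following hold in every environment.

- For $|T|\le2s$, the sample second-moment matrix of $(X_T^e,\varepsilon^e)$ is within $r$ of its mean in operator norm.
- For $|T|\le K$, we have $(2\kappa)^{-1}I\preceq\widehat\Sigma^e_T\preceq2\kappa I$.

**Lemma 2.** *Suppose Assumptions 1 and 2 hold and $r\le\tau\le M^{-C}$ for a large $C$. On $\mathcal T$, the coarse search returns an $s$-sparse $\beta$ with $\|\beta-\beta^\star\|\lesssim\tau$. Each pass visits at most $(C/\tau^4)^s$ nodes.*

We use Lemma 2 only with $\tau$ equal to a fixed power of $1/M$. All further accuracy comes from the next lemma, whose cost does not depend on $\Delta$.

**Lemma 3.** *Suppose Assumptions 1 and 2 hold. Let $\eta=M^{-C}$ for a large $C$, and let $r^2/\eta^2\le\Delta\le\eta^2$. On $\mathcal T$, for every $s$-sparse $\beta$ with $\|\beta-\beta^\star\|_A^2\le\Delta$, Algorithm 1 returns an $s$-sparse $\beta^+$ with*
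$$\|\beta^+-\beta^\star\|_A^2\le\Big(1-\frac1{128\kappa^4}\Big)\Delta .$$
*It uses at most $M^{C's}\,p\,(n^\star)^{C'}$ arithmetic operations, for an absolute constant $C'$.*

The estimator $\widehat\beta$ runs the coarse search and then repeats Algorithm 1.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Suppose that model (1) and Assumptions 1 and 2 hold, and that $n\ge(\kappa\gamma)^C\{s\log p+\log(m/\alpha)\}$. Given the data and $(s,\kappa,\gamma,\alpha)$, the $s$-sparse estimator $\widehat\beta$ is computed deterministically in at most*
$$(\kappa\gamma)^{Cs}\;p\;(n^\star)^C\,\log\big(2+\widehat{\mathcal R}(0)\big)$$
*arithmetic operations. With probability at least $1-\alpha$, both of the following hold.*

1. *The error satisfies*
$$\|\widehat\beta-\beta^\star\|^2\le b_n^2:=(\kappa\gamma)^C\,\frac{s\log p+\log(m/\alpha)}{n}.$$
2. *If $\min_{j\in S^\star}|\beta^\star_j|>2b_n$, then $\{j:|\widehat\beta_j|>b_n\}=S^\star$.*

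The proofs are in Appendix B. For fixed $\kappa$ and $\gamma$ and for $\alpha=1/p$, the sample size, the error and the signal condition have the same order as in Theorems 2 and 3 of Zhang et al. (2026). Their growth condition on $\|\beta^\star\|$ is not needed.

**Remark 2.** Square roots enter only through the tuning constants, $y(v)$ and $f$, where constant-factor approximations suffice. Every iterate is a least-squares fit. For rational data, the bit complexity therefore exceeds the stated bound by a polynomial factor.

## 5. Computational lower bounds

We use Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017) in its randomized, bounded-occurrence form. Consider 3-CNF formulas on $N$ variables, each of which occurs in at most $d_0$ clauses. The hypothesis says that for some $d_0$ and some $\delta_0,\xi>0$, no randomized algorithm running in time $2^{\delta_0N}$ distinguishes the satisfiable formulas from those in which every assignment violates more than $\xi N$ clauses. Randomized ETH is the weaker hypothesis without the gap.

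Let $\mathcal P(s,\gamma)$ be the class of centered Gaussian models (1) with two equally weighted environments that satisfy Assumptions 1 and 2 with $\kappa=2$. Call an algorithm *accurate* on this class if, for some constant $L$ and all $n\ge(\gamma p)^L$, its output satisfies
$$\|\widehat\beta-\beta^\star\|^2\le(\gamma p)^Ln^{-1/L}$$
with probability at least $2/3$. This is much weaker than the guarantee of Theorem 4. Algorithms may be randomized, and they read the data to polynomially many digits.

**Theorem 5.**

1. *Under Gap-ETH there are $c,\gamma_0>0$ such that, for every fixed $\gamma\ge\gamma_0$, no algorithm with running time $\gamma^{cs}\,\mathrm{poly}(p,n)$ is accurate on $\mathcal P(s,\gamma)$ for all $s$.*
2. *Under randomized ETH there is $c>0$ such that no algorithm with running time $\gamma^{cs}\,\mathrm{poly}(p,n,\gamma)$ is accurate on $\mathcal P(s,\gamma)$ for all $s$ and $\gamma$.*

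**Corollary 6.** *Fix $\kappa\ge2$, $\gamma$ and the number of environments. Under Assumptions 1 and 2, the rate $s\log p/n$ is attainable in polynomial time if $s=O(\log p)$. If Gap-ETH holds and $\gamma\ge\gamma_0$, then with two environments no polynomial-time algorithm attains it when $s/\log p\to\infty$.*

The proofs are in Appendix C. For fixed $\kappa$, the exponent $s\log\gamma$ in Theorem 4 is thus optimal up to a constant factor, conditionally on Gap-ETH.

## 6. Discussion

For well-conditioned covariates, the exponential cost of invariant prediction is governed by the number of parents and the strength of identification. Additional covariates and additional accuracy cost only polynomial factors.

The result has four limitations.

- The absolute constants are large and have not been optimized. We make no claim about practical speed against mixed-integer solvers.
- Our estimator matches the statistical guarantee of the LSCR program, but it need not be the exact minimizer of that program.
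- The upper eigenvalue bound excludes pervasive factors, and we do not determine the optimal dependence on $\kappa$.
- The refinement step uses Assumption 2. It does not apply to testing for parents without identification, which is the second task of Zhang et al.

## References

Alon, N., Yuster, R. and Zwick, U. (1995). Color-coding. *J. ACM* 42.

Bourgain, J. and Tzafriri, L. (1987). Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel J. Math.* 57.

Calabro, C., Impagliazzo, R., Kabanets, V. and Paturi, R. (2008). The complexity of Unique $k$-SAT: an isolation lemma for $k$-CNFs. *J. Comput. Syst. Sci.* 74.

Capalbo, M., Reingold, O., Vadhan, S. and Wigderson, A. (2002). Randomness conductors and constant-degree lossless expanders. *STOC*.

Das, A. and Kempe, D. (2011). Submodular meets spectral. *ICML*.

Dinur, I. (2016). Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128.

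Fan, J., Fang, C., Gu, Y. and Zhang, T. (2024). Environment invariant linear least squares. *Ann. Statist.* 52.

Feng, Y., Zhou, S., Guo, X. and Kong, L. (2026). Sparse environment-invariant generalized linear model: from statistics to optimization. arXiv:2612.03149.

Gu, Y., Fang, C., Xu, Y., Guo, Z. and Fan, J. (2025). Fundamental computational limits in pursuing invariant causal prediction and invariance-guided regularization. arXiv:2501.17354.

Impagliazzo, R., Paturi, R. and Zane, F. (2001). Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63.

Jia, X., Song, X. and Zhu, X. (2026). Specification testing for high-dimensional multi-environment regressions. arXiv:2612.41655.

Kleitman, D. and Winston, K. (1982). On the number of graphs without 4-cycles. *Discrete Math.* 41.

Kwon, S., Wang, J. and Shim, B. (2014). Multipath matching pursuit. *IEEE Trans. Inform. Theory* 60.

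Leighton, T. and Rao, S. (1999). Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM* 46.

Manurangsi, P. and Raghavendra, P. (2017). A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*.

Naor, M., Schulman, L. and Srinivasan, A. (1995). Splitters and near-optimal derandomization. *FOCS*.

Peters, J., Bühlmann, P. and Meinshausen, N. (2016). Causal inference by using invariant prediction: identification and confidence intervals. *J. R. Stat. Soc. B* 78.

Rothenhäusler, D., Bühlmann, P. and Meinshausen, N. (2019). Causal Dantzig. *Ann. Statist.* 47.

Sipser, M. and Spielman, D. (1996). Expander codes. *IEEE Trans. Inform. Theory* 42.

Valiant, L. and Vazirani, V. (1986). NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.* 47.

Wainwright, M. (2019). *High-Dimensional Statistics.* Cambridge University Press.

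Wang, Z., Hu, Y., Bühlmann, P. and Guo, Z. (2024). Causal invariance learning via efficient optimization of a nonconvex objective. arXiv:2412.11850.

Zhang, X., Mazumder, R. and Taeb, A. (2026). Convex mixed-integer programming for invariant predictions from multi-environment data. arXiv:2610.38942.

Zhou, Y., Li, B., Hu, H.-M., Wang, H., Zhang, X. and Zhang, R. (2026). Is spurious correlation removal always learnable? arXiv:2606.12930.

## Appendix A. Preliminary results

**Lemma 7.** *Under Assumption 1, if $C_0$ is large and $r\le1/2$, then $\mathbb P(\mathcal T)\ge1-\alpha$.*

*Proof.* For $|T|=k$, the vector $(X_T^e,\varepsilon^e)$ is sub-Gaussian with variance proxy $2\kappa$. By Wainwright (2019, Theorem 6.5), its sample second-moment matrix deviates from its mean by at most
$$C\kappa\Big(\sqrt{\tfrac{k+x}n}+\tfrac{k+x}n\Big)$$
with probability at least $1-C\exp(-x)$. Take a union bound over the environments and at most $p^k$ sets. The choice $k=\min\{2s,p\}$ gives the first property. The choice $k=\min\{K,p\}$ gives the second, because $K\log p+\log(m/\alpha)\le2\kappa^{-C_0}n$. ∎

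Until the end of Appendix B we work on $\mathcal T$. If $y$ has at most $K$ nonzero coordinates, then
$$\|Ay\|_{(K)}\le2\kappa\|y\|,\qquad (2\kappa)^{-1}\|y\|^2\le\|y\|_A^2\le2\kappa\|y\|^2. \tag{4}$$
The first bound follows from the Cauchy–Schwarz inequality for $\widehat\Sigma^e$. For all $\beta$ and $v$,
$$g(\beta+v)=g(\beta)-Av,\qquad \widehat{\mathcal R}(\beta+v)=\widehat{\mathcal R}(\beta)-2\langle g(\beta),v\rangle+\|v\|_A^2 .$$
We also have
$$\|g(\beta)\|_{(K)}^2\le2\kappa\widehat{\mathcal R}(\beta),\qquad \|g(\beta^\star)_{S^\star}\|\le r,\qquad \widehat{\mathcal R}(\beta^\star)\lesssim1,\qquad \|h^e\|\le\kappa. \tag{5}$$

**Lemma 8.** *Let $\beta$ be supported in $S$, where $|S|\le s$, and put $\delta=\beta-\beta^\star$.*

1. *We have $\|\delta\|_A\le\{\widehat{\mathcal R}(\beta)-\widehat{\mathcal R}(\beta^\star)\}_+^{1/2}+O_M(\|\bar h_S\|+r)$.*
2. *If $S\subseteq S^\star$, then $\widehat{\mathcal R}(\beta)-\widehat{\mathcal R}(\beta^\star)\le\|\delta\|_A^2+2r\|\delta\|$.*
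3. *If $\|\delta\|\lesssim1$, then $\mathsf I(S)\lesssim\|g(\beta)_S\|^2+\|\delta\|^4+r^2$.*

*Proof.* We have $\widehat{\mathcal R}(\beta)-\widehat{\mathcal R}(\beta^\star)=\|\delta\|_A^2-2\langle g(\beta^\star),\delta\rangle$. The vector $\delta$ is supported in $S\cup S^\star$, and $\bar h$ vanishes on $S^\star$. Hence $|\langle g(\beta^\star),\delta\rangle|\le(\|\bar h_S\|+r)\|\delta\|$. Parts 1 and 2 follow from this and (4).

For part 3, let $G^e=(h^e-\Sigma^e\delta)_S$. Then $\|G^e\|\lesssim1$ and $\|G-g(\beta)_S\|\lesssim r$. The normal equations give
$$\beta^{e,S}-\beta=(\Sigma^e_S)^{-1}G^e,\qquad \nu^{e,S}-\sigma^2=\delta^\top\Sigma^e\delta-2h^{e\top}_S\delta-G^{e\top}(\Sigma_S^e)^{-1}G^e .$$
Since $h^e_S=G^e+(\Sigma^e\delta)_S$, we get $|\nu^{e,S}-\sigma^2|\lesssim\|G^e\|^2+\|\delta\|^2$. Now take $b=\beta$ and $x=\sigma^2$ in the definition of $\mathsf I(S)$. ∎

## Appendix B. Proofs of results in Sections 3 and 4

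### B.1. Proof of Lemma 1

For $z'\in\mathcal Z$ with $w=w(z')\ge w_0$, put $k(w)=\lceil4Ns/(\eta^2w)\rceil$. Then $k(w)\le K$. Since $w\le2N$, also $k(w)\le8Ns/(\eta^2w)$.

Shortlist the $k(w)$ coordinates with the largest $f_j(z')$. A *child* of $z'$ is any $z''\in\mathcal Z$ with $z'\sqsubseteq z''$ that has at most $w$ new nonzero coordinates, all of them shortlisted, and satisfies $w(z'')\ge(1+\eta^2/4)w$. The list consists of the nodes of the tree rooted at $z^\circ$. This tree has depth at most $s$.

**Step I. Coverage.** Suppose that a node $z'\sqsubseteq z$ violates (3). Off the shortlist,
$$f_j(z')\le\Lambda\sqrt{w/k(w)}\le\frac{\Lambda\eta w}{2\sqrt{Ns}} .$$
Since $\|z\|_1\le\sqrt{Ns}$, these coordinates contribute at most $\Lambda\eta w/2$ to (3).

Let $B$ be the set of shortlisted coordinates at which $z\ne z'$. By Cauchy–Schwarz, $\|z_B\|^2>\eta^2w/4$. If $|B|>w$, keep only $w$ elements of $B$. The inequality persists, because the entries are nonzero integers. So $z'+z_B$ is a child of $z'$ and a restriction of $z$. Descending in this way, we reach a node that satisfies (3).

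**Step II. Size.** Consider the following random growth process. At weight $w$, select each unused shortlisted coordinate independently with probability $\theta(w)=\eta^4w^2/(8N^2)\le1/2$. Give each selected coordinate the nonzero integer value $x$ with probability $3/(\pi^2x^2)\ge1/(4x^2)$.

Fix a path from the root, with weights $w_1,w_2,\dots$. The probability that the process follows it is a product of three factors.

- *Unselected coordinates.* Geometric growth gives $\sum_tw_t\le10N/\eta^2$, so $\sum_t\theta(w_t)k(w_t)\le10s$. Since $1-\theta\ge4^{-\theta}$ for $\theta\le1/2$, this factor is at least $4^{-10s}$.
- *Selected coordinates.* If the $i$th new coordinate is added at weight $w$, then $i\le2w$. This factor is therefore at least $\prod_{i\le s}\eta^4i^2/(32N^2)\ge(\eta^2s/CN)^{2s}$.
- *Values.* By the arithmetic–geometric mean inequality, this factor is at least $(s/4N)^s$.

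So each path is followed with probability at least $(\eta s/CN)^{4s}$. Distinct paths of equal length are disjoint events. The tree therefore has at most $(s+1)(CN/\eta s)^{4s}$ nodes.

To generate the children of a node, first list the permitted tuples of new values, out of at most $(CN/s)^s$ candidates. Every placement of such a tuple on unused shortlisted coordinates is a child. This gives the stated cost. ∎

### B.2. Proof of Lemma 2

A node is determined by its root and by the depth and shortlist rank of each added coordinate. So there are at most $2^s\sum_{k\le s}\binom{D^2s}{k}\le(CD^2)^s$ nodes.

**Step I. A good node.** Start at the root $S_0=\mathrm{supp}(\beta)\cap S^\star$. Then
$$L:=\widehat\nu(S_0)\le\widehat{\mathcal R}(\beta^\star_{S_0})\lesssim1+\|\beta-\beta^\star\|^2 .$$
Follow the path that always adds all shortlisted members of $S^\star$. For a node $S$ on this path, put $c=g(\widehat\beta^{\cdot,S})$. For $S\subseteq T\subseteq S^\star$, the decrease $\widehat\nu(S)-\widehat\nu(T)$ lies between $\|c_T\|^2/(2\kappa)$ and $2\kappa\|c_T\|^2$.

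Within $D$ steps we reach a node $S$ at which the next step lowers $\widehat\nu$ by at most $L/D$, or adds nothing. At this node the shortlisted members of $S^\star$ contribute at most $2\kappa L/D$ to $\|c_{S^\star}\|^2$. By (5), every other coordinate has $|c_j|^2\le2\kappa L/(Ds)$. Hence
$$\|\widehat\beta^{\cdot,S}-\widehat\beta^{\cdot,S^\star}\|_A^2=\widehat\nu(S)-\widehat\nu(S^\star)\le8\kappa^2L/D .$$
Also $\|\widehat\beta^{\cdot,S^\star}-\beta^\star\|\lesssim r\le\tau$. Applying Lemma 8(2) to $\beta^\star_S$, we obtain
$$\|\beta^\star_{S^c}\|^2+\{\widehat{\mathcal R}(\widehat\beta^S)-\widehat{\mathcal R}(\beta^\star)\}_+\lesssim\tau^2(1+\|\beta-\beta^\star\|^2). \tag{6}$$

**Step II. The unrestricted passes.** By (6) and Lemma 8(1), the squared error after a pass is $\lesssim1+\tau^2\|\beta-\beta^\star\|^2$. For $\tau\le M^{-C}$, this is at most $O_M(1)+\|\beta-\beta^\star\|^2/2$. Initially $\|\beta^\star\|^2\lesssim1+\widehat{\mathcal R}(0)$. So $\|\beta-\beta^\star\|\lesssim1$ before the last pass.

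**Step III. The last pass.** The good node now has $\widehat\nu(S)\lesssim1$, which fixes $C_1$.

Consider any node with $\widehat\nu(S)\lesssim1$. By (4) and (5), $\|\beta^\star_{S^c}\|\le\|\widehat\beta^{\cdot,S}-\beta^\star\|\lesssim1$. It follows that $\nu^{e,S}\lesssim1$ and $\|\beta^{e,S}-\beta^\star\|\lesssim1$ for every $e$. The residual $Y^e-X^{e\top}\beta^{e,S}$ is thus a linear combination of $(X^e_{S\cup S^\star},\varepsilon^e)$ with coefficient norm $\lesssim1$. On $\mathcal T$, its sample correlation with $X_S^e$ has norm $\lesssim r$, and its sample second moment is $\nu^{e,S}+O_M(r)$. Therefore
$$\|\widehat\beta^{e,S}-\beta^{e,S}\|+|\widehat\nu^{e,S}-\nu^{e,S}|\lesssim r,\qquad\text{and so}\qquad|\widehat{\mathsf I}(S)^{1/2}-\mathsf I(S)^{1/2}|\lesssim r .$$

By (6) and Lemma 8(3) applied to $\beta^\star_S$, the good node has $\mathsf I(S)\lesssim\tau^2$. It therefore satisfies (2) for a large $C_2$. Conversely, every node that satisfies (2) has $\|\bar h_S\|^2\le\gamma\mathsf I(S)\lesssim\tau^2$. Lemma 8(1) and (6) complete the proof. ∎

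### B.3. Proof of Lemma 3

We repeatedly use
$$q^2N\lesssim\Delta,\qquad r\le\eta\sqrt\Delta,\qquad s/K\le\eta^2\Delta\le\eta^4 .$$
In particular $w_0\le N$, so the seed $0$ is allowed when $a=N$.

Define $\beta'$ as follows. Outside $S^\star$ it is zero. For $j\in S^\star$, the difference $\beta'_j-\beta_j$ is $\beta_j^\star-\beta_j$ rounded toward zero to a multiple of $q$. With $\xi=g(\beta')$, we have
$$\|\beta'-\beta\|^2\le2\kappa\Delta,\qquad\|\beta'-\beta^\star\|\le\eta\sqrt\Delta,\qquad\|\xi_{S^\star}\|\lesssim\eta\sqrt\Delta .$$

**Step I. A base inside $S^\star$.** Take
$$W_0=\mathrm{supp}(\beta)\cap S^\star,\qquad z^0=(\beta'-\beta)_{W_0}/q,\qquad z=\beta'_{S^\star\setminus W_0}/q .$$
Both vectors lie in $\mathcal Z$. For each $z'\sqsubseteq z$, the associated pair has $W\subseteq S^\star$, and $\beta^\circ-\beta$ is a restriction of $\beta'-\beta$. Hence $\|g^\circ_{S^\star}\|\lesssim\sqrt\Delta$, and (4) gives $\|f(z')\|_{(K)}\lesssim\sqrt\Delta/q\le\sqrt N$.

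Lemma 1 provides a listed pair for which $t=\beta'-\beta^\circ$ is supported in $S^\star\setminus W$ and
$$|\langle t,A(\beta^\circ-\beta)\rangle|+|\langle t,Ag^\circ_W\rangle|\lesssim\eta\Delta .$$
Since $g^\circ=At+\xi$, we have $\|g_W^\circ\|^2=\langle t,Ag_W^\circ\rangle+\langle\xi,g^\circ_W\rangle$. Therefore
$$\|g^\circ_W\|^2+\|(At)_W\|^2\lesssim\eta\Delta, \tag{7}$$
and the pair is a base when $\eta$ is small. Expanding $\|\beta'-\beta\|_A^2=\|t+(\beta^\circ-\beta)\|_A^2$ and using Lemma 8(2), we also get
$$\|t\|_A^2\le\Delta+O_M(\eta\Delta),\qquad\widehat{\mathcal R}(\beta^\circ)-\widehat{\mathcal R}(\beta^\star)\le\|t\|_A^2+O_M(\eta\Delta). \tag{8}$$
Steps II and III concern this base.

**Step II. Most of $t$ is a packing.** By (4), the map $f$ in part 2 of the algorithm satisfies $\|f(z)\|_{(K)}\lesssim\|z\|$.

Put $u^0=t$. As long as $\|u^{i-1}_V\|^2\ge q^2w_0$, form a seed from $w_0$ nonzero coordinates of $u_V^{i-1}/q$, or from all of them if there are fewer. Lemma 1, applied to $u^{i-1}/q$, gives a nonzero restriction $t^i$ of $u^{i-1}$ with $t^i/q$ listed. Put $u^i=u^{i-1}-t^i$ and $y^i=y(t^i)$. Let $u$ be the final remainder. Summing (3) over $i$ gives
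$$\sum_i\sum_j|u^i_j|\,\Big\{|(At^i)_j|+|(Ay^i)_j|+|(A(At^i)_W)_j|\Big\}\lesssim\eta\Delta. \tag{9}$$
We draw three consequences.

*(a) The remainder is small.* The stopping rule gives $\|u_V\|^2\le q^2(w_0-1)\lesssim\eta^2\Delta$. Outside $V$, (5) gives $|g_j^\circ|^2\lesssim1/K$. Thus
$$|\langle u,g^\circ\rangle|\lesssim\|u_V\|\sqrt\Delta+\|u\|\sqrt{s/K}\lesssim\eta\Delta .$$
Since $u$ is a restriction of every $u^i$, (9) yields
$$\|u\|_A^2=\langle u,g^\circ-\xi\rangle-\sum_i\langle u,At^i\rangle\lesssim\eta\Delta .$$

*(b) The $t^i$ leave little correlation on their own supports.* On $\mathrm{supp}(t^i)$ we have $c(t^i)=\xi+Au^i+\sum_{k<i}At^k$. Hence
$$\sum_{i,j}|t^i_j|\,|c(t^i)_j|=\sum_i\langle y^i,c(t^i)\rangle=\Big\langle\sum_iy^i,\xi\Big\rangle+\sum_i\langle Ay^i,u^i\rangle+\sum_k\Big\langle\sum_{i>k}y^i,At^k\Big\rangle\lesssim\eta\Delta .$$
Here we used (9) and $|(\sum_{i>k}y^i)_j|\le|u^k_j|$.

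*(c) The $t^i$ have little effect on $W$.* We have the identity
$$\|(At)_W\|^2=\sum_i\|(At^i)_W\|^2+2\sum_i\langle u^i,A(At^i)_W\rangle+\|(Au)_W\|^2 .$$
With (7) and (9), it gives $\sum_i\|(At^i)_W\|^2\lesssim\eta\Delta$.

Now form $v^i$ from $t^i$ by deleting the coordinates at which $|c(t^i)_j|>|t^i_j|$. By (b),
$$\sum_i\|t^i-v^i\|^2+\sum_i\|c(t^i)_{\mathrm{supp}(v^i)}\|^2\lesssim\eta\Delta .$$
Together with (c) and (4), this gives $\sum_i\mathsf J(v^i)\lesssim\eta\Delta$. The $v^i$ with $\mathsf J(v^i)>\sqrt\eta\|v^i\|^2$ therefore have total squared norm $\lesssim\sqrt\eta\,\Delta$. The other nonzero $v^i$ form a packing. By (a), the sum $v$ of an optimal packing satisfies
$$\|v\|^2\ge\|t\|^2-O_M(\sqrt\eta\,\Delta). \tag{10}$$

**Step III. The optimal packing lowers the risk.** For small $\eta$, every piece $v'$ satisfies
$$\langle g^\circ,v'\rangle=\|v'\|_A^2+\langle c(v'),v'\rangle\ge\Big(\frac1{2\kappa}-\eta^{1/4}\Big)\|v'\|^2\ge\frac{\|v'\|^2}{4\kappa}.$$
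Summing over the packing gives $\langle g^\circ,v\rangle\ge\|v\|^2/(4\kappa)$. Hence
$$\widehat{\mathcal R}\Big(\beta^\circ+\frac v{8\kappa^2}\Big)\le\widehat{\mathcal R}(\beta^\circ)-\frac{\|v\|^2}{32\kappa^3}.$$
The vector on the left is supported in a recorded set. By (4), (8) and (10),
$$\widehat{\mathcal R}(\beta^+)-\widehat{\mathcal R}(\beta^\star)\le\Big(1-\frac1{64\kappa^4}\Big)\Delta+O_M(\sqrt\eta\,\Delta). \tag{11}$$

**Step IV. Every recorded set is nearly exogenous.** Now take an arbitrary base and an arbitrary packing $\{v^i\}$, with supports $T_i$ and sum $v$. Let $S=W\cup\mathrm{supp}(v)$. Form a random index set $I$ by keeping each piece independently with probability $\zeta=\eta^{1/4}$. Put
$$v_I=\sum_{i\in I}v^i,\qquad \beta_I=\beta^\circ+v_I,\qquad S_I=W\cup\mathrm{supp}(v_I).$$
For every $I$ we have $\|\beta_I-\beta^\star\|^2\lesssim\Delta$.

On $W$, the array $g(\beta_I)$ equals $g^\circ-Av_I$. By independence,
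$$\mathbb E\|(Av_I)_W\|^2\le\zeta^2\|(Av)_W\|^2+\zeta\sum_i\|(Av^i)_W\|^2\lesssim(\zeta^2+\sqrt\eta)\Delta .$$
On $T_i$ with $i\in I$, it equals $c(v^i)-A(v_I-v^i)$. Conditioning on $i\in I$ gives
$$\mathbb E\sum_{i\in I}\|(A(v_I-v^i))_{T_i}\|^2\le\zeta^3\sum_i\|(A(v-v^i))_{T_i}\|^2+\zeta^2\sum_k\|(Av^k)_S\|^2\lesssim\zeta^2\Delta .$$
The last bound uses (4) and the disjointness of the $T_i$.

The definitions of a base and a piece give $\|g_W^\circ\|^2+\sum_i\|c(v^i)\|^2\lesssim\sqrt\eta\,\Delta$. Altogether, $\mathbb E\|g(\beta_I)_{S_I}\|^2\lesssim\sqrt\eta\,\Delta$.

Each member of $S$ lies in $S_I$ with probability at least $\zeta$. Assumption 2 and Lemma 8(3) now give
$$\zeta\|\bar h_S\|^2\le\mathbb E\|\bar h_{S_I}\|^2\le\gamma\,\mathbb E\,\mathsf I(S_I)\lesssim\sqrt\eta\,\Delta+\Delta^2+r^2\lesssim\sqrt\eta\,\Delta .$$
Thus $\|\bar h_S\|^2\lesssim\eta^{1/4}\Delta$ for every recorded set. Combining this with (11) and Lemma 8(1), we get
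$$\|\beta^+-\beta^\star\|_A^2\le\Big(1-\frac1{64\kappa^4}\Big)\Delta+O_M(\eta^{1/8}\Delta).$$
The implied constant does not depend on $\eta$. So $\eta=M^{-C}$ with $C$ large gives the claimed contraction.

**Step V. Cost.** With $\eta$ fixed in this way, $N/s\le M^C$. There are $M^{Cs}$ choices of $(W_0,z^0)$, and hence $M^{Cs}$ bases by Lemma 1.

A seed support has size $b+1\le\min\{s,w_0\}$, so $b<4Ns/(\eta^2K)$. For $b=0$ there are at most $K$ supports. For $b\ge1$ their number is at most
$$K\binom Kb\le K\Big(\frac{CNs}{\eta^2b^2}\Big)^b=K\Big(\frac{CN}{\eta^2s}\Big)^b\Big(\frac sb\Big)^{2b}\le KM^{Cs}.$$
Each support carries at most $M^{Cs}$ seeds, and $K\le n$. So each base has at most $nM^{Cs}$ pieces. One evaluation and sort of $f$ costs $O(pn^\star)$ operations, using the data matrices and $\log p\le n$.

For the packing we use the result of Naor et al. (1995). In time $2^{O(s)}p\log p$, they construct $2^{O(s)}\log p$ colorings $[p]\to[s]$ such that every set of at most $s$ coordinates receives distinct colors under one of them. For each coloring, keep the pieces whose coordinates have distinct colors. Dynamic programming over the set of colors used and the integer $\|v\|^2/q^2\le N$ finds the best packing that repeats no color. The best result over all colorings is an optimal packing. ∎

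### B.4. Proof of Theorem 4

Fix $\eta$ as in Lemma 3. Choose $\tau=M^{-C}$ so small that Lemma 2 gives $\|\beta-\beta^\star\|_A^2\le\eta^2$. The sample size condition ensures $r\le\min\{\tau,\eta^2\}$.

Start from $\Delta=\eta^2$. While $\Delta\ge r^2/\eta^2$, apply Algorithm 1 and multiply $\Delta$ by $1-1/(128\kappa^4)$. This takes $O(\kappa^4\log n)$ rounds. Lemma 3 holds on $\mathcal T$ for all inputs at once, so the same data can be used in every round.

At the end, $\|\widehat\beta-\beta^\star\|^2\le2\kappa r^2/\eta^2$ on $\mathcal T$. With Lemma 7 this proves part 1, and part 2 follows. The operation counts in Lemmas 2 and 3 do not depend on $\mathcal T$, and they give the running time. ∎

## Appendix C. Proofs of results in Section 5

Auxiliary symbols are local to this appendix, and $\mathrm{dist}$ is the Hamming distance. Call a map $F:\{0,1\}^N\to\{0,1\}^{N'}$ *$d$-local* if $N'\le dN$, each output reads at most $d$ inputs, and each input is read by at most $d$ outputs. Say that $(F,y)$ *$\Lambda$-isolates* $x^\star$ if $F(x^\star)=y$ and
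$$\mathrm{dist}(x,x^\star)\le\Lambda\,\mathrm{dist}(F(x),y)\quad\text{for all }x .$$

### C.1. Intermediate results

**Lemma 9.** *Let $F$ be $d$-local, and let $(F,y)$ $\Lambda$-isolate $x^\star$, with $\Lambda\ge1$. For an integer $\ell\ge1$, put $s=\lceil N'/\ell\rceil$. From $(F,y)$ one can construct, in time $\mathrm{poly}(N,2^{d\ell})$, a model in $\mathcal P(s,\Lambda2^{C_d\ell})$ with $p\le s2^{d\ell}$ and $\beta^\star=\mathbf 1_{S^\star}/(4p)$. The point $x^\star$ can be read off from $S^\star$. The constant $C_d$ depends only on $d$.*

*Proof.* **Step I. Construction.** Split the outputs into $s$ groups of size at most $\ell$. A *label* of a group is an assignment to the inputs it reads that produces the values prescribed by $y$. Create one covariate for each label. Let $S^\star$ be the set of labels induced by $x^\star$. Every input is read by some output, so $S^\star$ determines $x^\star$.

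Join two groups if they share an input, and add the edges of a bounded-degree expander on the groups. The resulting graph has maximum degree $D\le d^2\ell+C$, and its edge expansion is at least an absolute constant. Labels of adjacent groups are *compatible* if they agree on their shared inputs.

Define a symmetric matrix $B$ as follows. Set $B_{ij}=1$ for compatible labels. Set $B_{ij}=D+1$ for incompatible labels of adjacent groups, and for distinct labels of one group. All other entries are zero. The row sums are at most $b=(D+1)^22^{d\ell}$.

Let $a_j$ be the degree of the group of label $j$, and let $a_+$ be the sum of the degrees of all groups. With $\theta=1/(2b)$ and $t=1/(4p)$, take centered Gaussian laws with
$$\Sigma^1=I,\qquad\mathbb E[X^1Y^1]=t\mathbf 1,\qquad\mathrm{Var}(Y^1)=1+t^2s,$$
$$\Sigma^2=I+\theta B,\qquad\mathbb E[X^2Y^2]=t(\mathbf 1+\theta a),\qquad\mathrm{Var}(Y^2)=1+t^2(s+\theta a_+).$$
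Superscripts here index the environment. The eigenvalues of $\Sigma^e$ lie in $[1/2,3/2]$. The joint covariance matrices are positive definite because $9t^2p/2<1$.

For $j\in S^\star$ we have $(B\mathbf 1_{S^\star})_j=a_j$. So (1) holds with $\beta^\star=t\mathbf 1_{S^\star}$ and $\sigma^2=1$, and Assumption 1 holds with $\kappa=2$. Moreover $|h_j^e|\le3t/2$ for all $j$.

**Step II. Identification.** Call $j\in S$ *defective* if $(B\mathbf 1_S)_j\ne a_j$, and let $k$ be the number of defective members of $S$. We have
$$\beta^{2,S}-\beta^{1,S}=t\theta(\Sigma^2_S)^{-1}(a-B\mathbf 1_S)_S .$$
Hence $\mathsf I(S)\ge t^2\theta^2k/9$, while $\|\bar h_S\|^2\le9t^2|S\setminus S^\star|/4$. It suffices to prove $|S\setminus S^\star|=O(\Lambda k)$, where implied constants may be as large as $2^{C_d\ell}$.

Call a group *sound* if it contains exactly one member of $S$, and each adjacent group contains exactly one member, compatible with it. Two members of $S$ in the same group are both defective. So a group that meets $S$ is sound unless it, or one of its neighbors, contains a defective member. At most $(D+1)k$ groups therefore meet $S$ and are unsound.

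Every edge from a group that meets $S$ to a group that misses $S$ starts at one of these unsound groups. By expansion, either $O(k)$ groups meet $S$, or $O(k)$ groups miss it. In the first case $|S|=O(k)$, and we are done.

In the second case all but $O(k)$ groups are sound. Their labels agree on shared inputs, so they extend to an assignment $x$ with $\mathrm{dist}(F(x),y)=O(k)$. Then $\mathrm{dist}(x,x^\star)=O(\Lambda k)$. So in all but $O(\Lambda k)$ groups, the only member of $S$ is the label induced by $x^\star$. ∎

**Lemma 10.** *Fix $d_0$ and $\delta,\xi>0$. There are constants $d,\Lambda$ and a randomized polynomial-time procedure with the following property. It takes a 3-CNF formula on $N$ variables, each occurring at most $d_0$ times, and returns a $d$-local map $F$ and a string $y$. If the formula is satisfiable and $N$ is large, then with probability at least $2^{-\delta N}$ the pair $(F,y)$ $\Lambda$-isolates an assignment that violates at most $\xi N$ clauses.*

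*Proof.* Matrix products are taken modulo 2, and $|z|$ is the Hamming weight. The map $F$ has three blocks.

The block $F_1(x)$ lists the truth values of the clauses.

The block $F_2(x)=Ex$ uses a parity-check matrix of an expander code. For every $\rho>0$ there are $\zeta_0>0$ and explicit matrices $E$ with at most $\rho N$ rows and bounded row and column weights, such that $|Ez|\ge|z|$ whenever $|z|\le\zeta_0N$ (Sipser and Spielman, 1996; Capalbo et al., 2002). Take $\rho=\delta/2$, and then a small $\zeta\le\min\{\zeta_0,\xi\}$ with $1/\zeta$ an integer.

For the third block, let $\mathcal X_i$ be the set of assignments that violate at most $i\zeta^2N$ clauses. Since $\mathcal X_0$ is nonempty, some $i<1/\zeta$ has $|\mathcal X_{i+1}|\le2^{\zeta N}|\mathcal X_i|$. Guess the integer
$$k=\lceil\log_2|\mathcal X_{i+1}|+3\zeta N\rceil\le2N$$
uniformly at random. Draw $H\in\{0,1\}^{k\times N}$ with independent Bernoulli$(L/N)$ entries.

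If $|z|>\zeta N$, each bit of $Hz$ takes either value with probability at most $(1+\exp(-2L\zeta))/2$. For a large constant $L$, each value of $Hz$ therefore has probability at most $2^{-k+\zeta N}$. Choose $\zeta'>0$ so small that at most $2^{\zeta N}$ strings of length $2N$ have weight at most $2\zeta'N$.

Call $x\in\mathcal X_i$ *separated* if $|H(x+x')|>2\zeta'N$ for every $x'\in\mathcal X_{i+1}$ with $\mathrm{dist}(x,x')>\zeta N$. By a union bound, a given $x$ fails to be separated with probability at most $2^{-\zeta N}$. So with probability at least $3/4$, at least half of $\mathcal X_i$ is separated.

Set to zero every row of $H$ that has weight above $d_1$ or meets a column of weight above $d_1$. For a large constant $d_1$, the expected number of such rows is at most $\zeta'N/4$. With probability at least $3/4$ there are at most $\zeta'N$ of them. Let $H'$ be the resulting matrix and put $F_3(x)=H'x$. Then $F=(F_1,F_2,F_3)$ is $d$-local for a constant $d$.

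Suppose both events occur, and let $x^\star$ be separated. Every $x$ falls into one of three cases.

- If $\mathrm{dist}(x,x^\star)\le\zeta N$, then $F_2(x)$ and $F_2(x^\star)$ differ in at least $\mathrm{dist}(x,x^\star)$ places.
- If $x$ is farther away and lies in $\mathcal X_{i+1}$, then $F_3(x)$ and $F_3(x^\star)$ differ in at least $\zeta'N$ places.
- If $x\notin\mathcal X_{i+1}$, then $F_1(x)$ and $F_1(x^\star)$ differ in at least $\zeta^2N$ places.

Thus $(F,F(x^\star))$ $\Lambda$-isolates $x^\star$, with $\Lambda=\max\{1/\zeta',1/\zeta^2\}$.

It remains to guess $y=(y_1,y_2,y_3)$. Draw $y_2$ and $y_3$ uniformly. Draw $y_1$ uniformly among the patterns with at most $\zeta N$ violated clauses. Let $Q=\sum_{j\le\zeta N}\binom{d_0N}{j}$. Separated points with the same value of $F_3$ lie within distance $\zeta N$ of each other, so $F_3$ takes at least $|\mathcal X_i|/(2Q)$ values on them. Hence $y=F(x^\star)$ for some separated $x^\star$ with probability at least
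$$\frac{|\mathcal X_i|}{2Q\,2^k}\cdot2^{-\rho N}\cdot\frac1Q\ge\frac{2^{-(4\zeta+\rho)N}}{4Q^2}.$$
The guess of $k$ and the two events cost a further factor of at most $4N$. Finally, $Q\le(3d_0/\zeta)^{\zeta N}$. For small $\zeta$ and large $N$, the total probability is at least $2^{-\delta N}$. ∎

### C.2. Proof of Theorem 5

On a model from Lemma 9, an accurate algorithm with $n=\mathrm{poly}(\gamma,p)$ simulated observations has error below $1/(8p)$ with probability at least $2/3$. Thresholding its output then gives $S^\star$, and hence $x^\star$.

*Part 1.* Apply Lemma 10 with $\delta=\delta_0/4$. This fixes $d$ and $\Lambda$. Put $\gamma_0=\Lambda2^{C_d}$. For $\gamma\ge\gamma_0$, let $\ell$ be the largest integer with $\Lambda2^{C_d\ell}\le\gamma$. Then $\log_2\gamma\le(2C_d+\log_2\Lambda)\ell$, and $s\le2dN/\ell$ for large $N$. So $\gamma^{cs}\le2^{\delta_0N/4}$ for some $c>0$ that does not depend on $\gamma$.

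Suppose that an algorithm as in part 1 exists. Given a formula, perform $O(2^{\delta_0N/4})$ independent trials. Each trial draws $(F,y)$, builds the model of Lemma 9, and runs the algorithm within its time bound. A trial is abandoned if the construction or the decoding fails. Accept if some decoded assignment violates at most $\xi N$ clauses.

Satisfiable formulas are accepted with probability at least $2/3$. Formulas on the other side of the gap are never accepted. The total time is $2^{\delta_0N/2}\mathrm{poly}(N)$, which contradicts Gap-ETH.

*Part 2.* Randomized ETH implies that solving uniquely satisfiable 3-CNF formulas with boundedly many occurrences per variable takes time $2^{\Omega(N)}$. This follows from isolation (Calabro et al., 2008), sparsification (Impagliazzo et al., 2001), and the replacement of each variable by a cycle of equal copies.

For such a formula, let $F$ list the truth values of the clauses and let $y=\mathbf 1$. The pair $(F,y)$ $N$-isolates the solution. Apply Lemma 9 with $\ell=\lceil\log_2N\rceil$. Then $p$ and $\gamma$ are polynomial in $N$, and $s=O(N/\log N)$. Hence $\gamma^{cs}=2^{O(cN)}$, which is impossible for small $c$. ∎

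### C.3. Proof of Corollary 6

The first claim follows from Theorem 4.

For the second, take a model from the proof of Theorem 5(1) with $s_0$ parents. It has $O(s_0)$ covariates. For a constant $a>0$, append independent standard Gaussian covariates until $p=\lceil2^{as_0}\rceil$. These covariates affect neither $\mathsf I$ nor $\bar h$. The bound in Lemma 9 holds for sets of every size, so Assumption 2 holds for any sparsity bound.

If $s/\log p\to\infty$, then $s\ge s_0$ for large $s_0$. A polynomial-time algorithm attaining the rate would therefore recover $S^\star$ in time $2^{O(as_0)}$. For small $a$, the reduction in Appendix C.2 then contradicts Gap-ETH. ∎
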